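# The global MLE in the two-way heterogeneity model for dynamic networks is minimax optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-way heterogeneity model gives each of the $p$ nodes of a dynamic network a static and a dynamic parameter. Its negative log-likelihood is non-convex, and the existing theory covers a local maximum likelihood estimator (MLE) in a small ball around the truth. We study the global MLE over $\mathbb R^{2p}$. Suppose that $n\ge1$ transitions are observed and that the two sets of parameters are bounded by $\kappa_0$ and $\kappa_1$. Whenever $e^{2\kappa_0+2\kappa_1}\sqrt{\log(np)/(np)}$ is below an absolute constant, the global MLE exists with high probability and its $\ell_\infty$ error is at most of this order. Matching lower bounds show that no estimator can improve the rate or the condition. No mixing assumption is needed. The proof leaves out all poorly estimated nodes at once, and rests on a deviation bound that is uniform over unbounded values of their parameters.

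**Keywords**: Degree heterogeneity, Dynamic networks, Global maximum likelihood, Minimax rate, Uniform deviation bound

## 1 Introduction

Many social, biological and economic networks are recorded repeatedly on a fixed set of nodes. The nodes usually differ both in how many ties they have and in how long they keep them. For a single snapshot, the first feature is described by the $\beta$-model (Chatterjee et al., 2011; Yan and Xu, 2013). Autoregressive network models (Jiang et al., 2023; Chang et al., 2024) describe how edges evolve. The two-way heterogeneity model (TWHM) of Jiang et al. (2025) combines the two approaches through a parameter $\theta=(\beta_0,\beta_1)\in\mathbb R^{2p}$.

Let $\theta^*$ be the true value and $\kappa_r=\|\beta_r^*\|_\infty$. Jiang et al. (2025) consider the maximizer $\hat\theta_{\rm loc}$ of the likelihood over an $\ell_\infty$ ball of radius of order $e^{-4\kappa_0-4\kappa_1}$ around $\theta^*$. Their Theorem 3 (we quote the arXiv version throughout) states that, with probability tending to one,

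$$\|\hat\theta_{\rm loc}-\theta^*\|_\infty\lesssim e^{8\kappa_0+8\kappa_1}\log\log(np)\sqrt{\frac{\log(np)}{np}}\Big(1+\frac{\log(np)}{\sqrt p}\Big).\tag{1.1}$$

It assumes $n\ge2$, a condition (A1) that restricts the autocorrelations, and $\kappa_0+\kappa_1\le c\log(np)$ for an unspecified small $c$.

Later work treats related models. Jiang et al. (2026) add homophily and replace the likelihood by a normalized squared loss, with bounded node parameters. Zhang et al. (2026) use separate logistic models for the formation and dissolution of edges. For a local MLE they remove the additional logarithmic factors in (1.1). However, they need $n/\log(np)\to\infty$ and uniform mixing, and their $\ell_\infty$ bound grows with the ratio of the largest to the smallest information in a pair of nodes. For the static sparse $\beta$-model, Feng et al. (2026) attain the minimax rate for a single parameter by counting cycles.

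This paper determines how well $\theta^*$ can be estimated in TWHM and shows that unrestricted maximum likelihood attains this accuracy. Our contributions are as follows.

- We prove that the global MLE exists and that every global maximizer $\hat\theta$ satisfies
$$\|\hat\theta-\theta^*\|_\infty\lesssim e^{2\kappa_0+2\kappa_1}\sqrt{\frac{\log(np)}{np}}\tag{1.2}$$
with probability at least $1-(np)^{-1}$. The only requirement is that the right-hand side be small. Condition (A1) is not needed, and two snapshots suffice. In the regime of (1.1), the local MLE is a global one.

- We prove matching lower bounds. At this confidence level, (1.2) is optimal up to a constant. If $n$ grows at most polynomially in $p$, the global MLE is uniformly consistent exactly when some estimator is. We also obtain the optimal $\ell_2$ rate.

- For sparse networks with bounded $\kappa_1$, we obtain consistency at every density of larger order than $\log(np)/(np)$. The earlier result requires a density of larger order than $(np)^{-1/4}$.

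- We extend the leave-one-out method (El Karoui et al., 2013; Chen et al., 2019) to a global maximizer of a non-concave likelihood by removing a data-dependent set of nodes. The argument loses no factor when the information varies by many orders of magnitude across pairs of nodes.

Section 2 recalls the model and computes its information. Section 3 states the main results, and Section 4 gives the deviation bounds behind them. Section 5 concludes. All proofs are in Appendix A.

## 2 Two-way Heterogeneity Model

We observe symmetric adjacency matrices $\mathbf X^0,\dots,\mathbf X^n$ without self-loops, where $p\ge3$ and $n\ge1$. A *dyad* is an unordered pair of distinct nodes. Node $i$ has parameter $\theta_i=(\beta_{i,0},\beta_{i,1})$. For $z=(z_0,z_1)\in\mathbb R^2$, put

$$\big(q_0(z),\,q_1(z),\,\rho(z)\big)=\frac{(e^{z_0},\,1,\,e^{z_1})}{1+e^{z_0}+e^{z_1}},\qquad \pi_s=\frac{q_{1-s}}{q_0+q_1},\qquad \sigma_s=\frac{\rho}{1-q_s}\quad(s=0,1).$$

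**Definition 1** (Jiang et al., 2025). Under $P_\theta$, the processes $(X^t_{i,j})_{t\ge0}$, $i<j$, are independent stationary Markov chains on $\{0,1\}$. The chain of dyad $(i,j)$ leaves state $s$ with probability $q_s(\theta_i+\theta_j)$.

Thus $(\pi_0,\pi_1)$ is the stationary law and $\rho$ is the lag-one autocorrelation. The logit of $q_s$ is $\phi_s(z)=(-1)^sz_0-\log(1+e^{z_1-sz_0})$, so

$$\phi_s(z+x)-\phi_s(z)=(-1)^sx_0-\log\{1+\sigma_s(z)(e^{x_1-sx_0}-1)\}.\tag{2.1}$$

Define

$$I_0=\pi_0q_0=\pi_1q_1,\qquad I_1=I_0\sigma_0\sigma_1\le I_0,\qquad f(t)=\max(2t,-t).$$

The logarithms of $q_s$, $1-q_s$, $\pi_s$, $\sigma_s$ and $I_r$ have bounded gradients. Hence a bounded shift of $z$ changes each of these quantities by a bounded factor.

**Proposition 1.** (i) The Fisher information for $z$ in one transition lies between two absolute positive multiples of ${\rm diag}\{I_0(z),I_1(z)\}$.

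(ii) For $r=0,1$ and all $z,x\in\mathbb R^2$, we have $I_r(z+x)\ge e^{-f(x_0)-f(-x_1)}I_r(z)$.

## 3 Parameter Estimation

For $x\in\mathbb R^2$, let $|x|=\max(|x_0|,|x_1|)$. The letters $c$ and $C$ denote positive absolute constants whose values may change. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$.

### 3.1 Maximum likelihood estimation

As in Jiang et al. (2025), we use the likelihood conditional on $\mathbf X^0$. A *global MLE* is any maximizer $\hat\theta$ of this likelihood over $\mathbb R^{2p}$. The analysis has three stages.

1. A Hellinger bound shows that $\hat\theta$ is accurate on average. The set $S$ of poorly behaved nodes therefore carries little information about any other node.
2. We refit the model without the dyads that meet $S$, and show that the refit is close to $\hat\theta$ outside $S$.
3. For each fixed $S$, the refit is independent of the removed dyads. This shows that the nodes in $S$ cannot all behave poorly, so $S$ is empty.

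There are two main difficulties. The estimates on $S$ may be arbitrarily far from the truth, where no Taylor expansion applies. In addition, the information is very unevenly spread over the dyads. We handle the second difficulty by comparing every node with one group of similar nodes.

**Definition 2.** A *reference group* is a nonempty set $\mathcal K$ of nodes together with a point $\zeta\in\mathbb R^2$ such that $|\theta_k^*-\zeta|\le1$ for all $k\in\mathcal K$. Its *index* is

$$R=\max_i\frac{p\,\Gamma_i}{n|\mathcal K|^2I_1(\theta_i^*+\zeta)},\qquad \Gamma_i=\max\Big\{1,\ \max_{1\le j\le p,\ r=0,1}\frac{I_r(\theta_i^*+\theta_j^*)}{I_r(\zeta+\theta_j^*)}\Big\}.$$

The reference group is used only in the analysis. For example, if all nodes belong to $\mathcal K$, then $R\asymp\{npI_1(2\zeta)\}^{-1}$.

### 3.2 Existence and consistency of the global MLE

**Theorem 1.** Let $\mathcal K$ be a reference group with $|\mathcal K|\ge3$ and index $R$. Suppose that $L\ge\log(np)$ and $RL\le c$. With probability at least $1-e^{-L}$, a global MLE exists, and for every global MLE the error $\hat\delta=\hat\theta-\theta^*$ satisfies

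$$\|\hat\delta\|_\infty\le C\sqrt{RL},\qquad \sum_{i<j}\sum_{r=0}^1nI_r(\theta_i^*+\theta_j^*)(\hat\delta_{i,r}+\hat\delta_{j,r})^2\le C(p+L).$$

A pigeonhole argument supplies a suitable reference group for every parameter in

$$\Theta(\kappa_0,\kappa_1)=\{\theta:\|\beta_0\|_\infty\le\kappa_0,\ \|\beta_1\|_\infty\le\kappa_1\}.$$

This leads to our main result.

**Theorem 2.** Let $\theta^*\in\Theta(\kappa_0,\kappa_1)$ and $M=e^{4\kappa_0+4\kappa_1}$. Suppose that $\log(np)\le L\le c\,np/M$. With probability at least $1-e^{-L}$, a global MLE exists, and every global MLE satisfies

$$\|\hat\theta-\theta^*\|_\infty\le C\sqrt{\frac{ML}{np}},\qquad \frac1{\sqrt p}\|\hat\theta-\theta^*\|_2\le C\sqrt{\frac M{np}\Big(1+\frac Lp\Big)}.$$

The choice $L=\log(np)$ gives (1.2). In particular, the global MLE is consistent if $\kappa_0+\kappa_1\le c'\log(np)$ for any fixed $c'<1/4$.

If $c'<1/12$, the error is $o(e^{-4\kappa_0-4\kappa_1})$. With probability tending to one, the ball used by Jiang et al. (2025) then contains every global MLE. Their local MLE is therefore a global MLE, and it satisfies (1.2).

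### 3.3 The sparse case

Fix $C_\kappa\ge0$. Following Jiang et al. (2025), let $\Theta'(\kappa_0,\kappa_1)$ consist of the parameters with $-\kappa_0\le\beta_{i,0}\le C_\kappa$ for all $i$ and $\|\beta_1\|_\infty\le\kappa_1$.

**Theorem 3.** For $\theta^*\in\Theta'(\kappa_0,\kappa_1)$, Theorem 2 holds with $M=e^{2\kappa_0+4\kappa_1}$ and with constants depending only on $C_\kappa$.

The factor $e^{4\kappa_0+8\kappa_1}$ in their Corollary 2 thus becomes $e^{\kappa_0+2\kappa_1}$, and the additional logarithms disappear. The smallest density in this class is of order $e^{-2\kappa_0}$, which gives the density condition stated in Section 1.

### 3.4 Minimax lower bounds

**Theorem 4.** Let $\kappa_1\ge1$. Take $\Theta=\Theta(\kappa_0,\kappa_1)$ and $M'=e^{4\kappa_0+4\kappa_1}$, or take $\Theta=\Theta'(\kappa_0,\kappa_1)$ and $M'=e^{2\kappa_1+2\max(\kappa_0,\kappa_1)}$. Put $\Delta(x)=c\min\{1,\sqrt{M'x/(np)}\}$. Every estimator $\tilde\theta$ satisfies

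$$\sup_{\theta\in\Theta}P_\theta\{\|\tilde\theta-\theta\|_\infty\ge\Delta(\log p)\}\ge\tfrac12,\qquad \sup_{\theta\in\Theta}P_\theta\{p^{-1/2}\|\tilde\theta-\theta\|_2\ge\Delta(1)\}\ge\tfrac12,$$

and, for every $L\ge2$,

$$\sup_{\theta\in\Theta}P_\theta\{\|\tilde\theta-\theta\|_\infty\ge\Delta(L)\}>e^{-L}.$$

So the $\ell_\infty$ bound of Theorem 2 is optimal at each confidence level, and the $\ell_2$ bound is optimal when $L\lesssim p$. If $\log n=O(\log p)$, consistency in the $\ell_\infty$ norm, uniformly over $\Theta(\kappa_0,\kappa_1)$, is possible if and only if

$$e^{4\kappa_0+4\kappa_1}\frac{\log p}{np}\to0,$$

and the global MLE then achieves it. Theorem 3 is optimal in the same sense when $\kappa_0$ or $\kappa_1$ is bounded.

## 4 Uniform deviation bounds under high dimensionality

Let $L\ge\log(np)$ and fix a reference group with $|\mathcal K|\ge3$. For all $i,j$ and $r=0,1$, define

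$$J_{ij,r}=nI_r(\theta_i^*+\theta_j^*),\quad D_{i,r}=\sum_{j\ne i}J_{ij,r},\quad G_{i,r}=n|\mathcal K|I_r(\theta_i^*+\zeta),\quad g_i=G_{i,1},\quad b_i=RLg_i,$$

and put $b(S)=\sum_{i\in S}b_i$. We regard $J_{ij}$, $D_i$ and $G_i$ as pairs and compare them componentwise. Definition 2 gives, also for $i=j$,

$$J_{ij}\le\frac{Rg_i}{p}G_j=\frac{b_i}{pL}G_j,\qquad Rg_i\ge\frac p{|\mathcal K|}\ge1,\qquad G_i\lesssim D_i.\tag{4.1}$$

For a pair $J$ and $x\in\mathbb R^2$, let $\|x\|_J^2=J_0x_0^2+J_1x_1^2$. For $h\in(\mathbb R^2)^p$, let $\|h\|_G^2=\sum_j\|h_j\|_{G_j}^2$.

Consider one dyad, with true value $z^*=\theta_i^*+\theta_j^*$. We drop the subscript $ij$ when no confusion can arise, and a star denotes evaluation at $z^*$. Let $\ell_{ij}(x)$ be the log-likelihood ratio of $z^*+x$ against $z^*$, and let $\xi_{ij}=\ell_{ij}-{\rm E}\ell_{ij}$. Let $N_s$ count the times $t\in\{0,\dots,n-1\}$ spent in state $s$. With $q_s=q_s(z^*+x)$, put

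$$d_s^2=\big(\sqrt{q_s}-\sqrt{q_s^*}\big)^2+\big(\sqrt{1-q_s}-\sqrt{1-q_s^*}\big)^2,$$

$$\hat H_{ij}(x)=\sum_sN_sd_s^2,\qquad H_{ij}(x)=n\sum_s\pi_s^*\min(d_s^2,q_s^*).$$

For a set $F$ of dyads, $\ell_F(\delta)$, $\mathcal H_F(\delta)$ and $\mathcal E_F(\delta)$ denote the sums over $F$ of $\ell_{ij}(x)$, $(H_{ij}+\hat H_{ij})(x)$ and $\|x\|^2_{J_{ij}}$ at $x=\delta_i+\delta_j$. A node set $T$ as subscript refers to the dyads inside $T$. No subscript refers to all dyads.

The first bound places no restriction on the parameters of the nodes in $S$.

**Theorem 5.** Fix a nonempty node set $S$ with complement $T$, a vector $\delta_T$, and $t>0$. Let $F$ be the set of dyads that meet $S$. With probability at least $1-4e^{-t}$, the following hold for all $\delta_S\in(\mathbb R^2)^S$, where $\delta=(\delta_S,\delta_T)$.

(i) $\ell_F(\delta)\le-\mathcal H_F(\delta)/4+C(|S|L+t)$. This part needs no reference group.

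(ii) Let $\varepsilon\le c$ be a fixed number such that $R\le\varepsilon^2$ and $\sum_{i\in S}J_{ij}\le\varepsilon^2G_j$ for all $j\in T$. For all $h$ supported on $T$ with $\|h\|_\infty\le\varepsilon$,

$$|\ell_F(\delta+h)-\ell_F(\delta)|\le C\varepsilon\{\mathcal H_F(\delta)+\|h\|_G^2\}+C\{b(S)/\varepsilon+t\}.$$

The second bound controls the random part of the Hessian near the truth. It uses the idea of Jiang et al. (2025, Theorem 5) of separating data and parameters through a Taylor series, here with weights that follow the information.

For a multi-index $\mu=(\mu_0,\mu_1)$, write $|\mu|=\mu_0+\mu_1$ and $r(\mu)=\min(\mu_1,1)$. Lemma 3 below gives an absolute constant $c_0\le1$ and an expansion $\xi_{ij}(x)=\sum_\mu Y_{ij}^\mu(x/c_0)^\mu$. Put $r_1=c_0/16$. For $\|\eta\|_\infty,\|\eta'\|_\infty\le r_1$, define

$$Z_i(\eta,\eta')=\sum_\mu\sum_{0\ne\nu\le\mu}4^{-|\mu|}\Big|\sum_{j\ne i}Y^\mu_{ij}\{(\eta_j/r_1)^\nu-(\eta'_j/r_1)^\nu\}\Big|.$$

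Each $Z_i$ satisfies the triangle inequality. For $a\in\mathbb R^p$, let $\|a\|_{(r)}^2=\sum_jG_{j,r}a_j^2$.

**Theorem 6.** Suppose that $RL\le c$. With probability at least $1-e^{-L}/4$, the following hold for all $|\alpha|=2$, all $a,a'\in\mathbb R^p$, and all $w,\eta,\eta'$ with $\ell_\infty$ norm at most $r_1$:

$$\Big|\sum_{i\ne j}a_ia'_j\,\partial^\alpha\xi_{ij}(w_i+\eta_j)\Big|\lesssim\sqrt{RL}\,\|a\|_{(1)}\|a'\|_{(r(\alpha))},\tag{4.2}$$

$$\Big|\sum_{j:\,j\ne i}\partial^\alpha\xi_{ij}(w_i+\eta_j)\Big|\lesssim\sqrt{LD_{i,r(\alpha)}}+L+Z_i(\eta,0)\quad\text{for every }i,\tag{4.3}$$

$$\sum_iZ_i(\eta,\eta')^2/b_i\lesssim\|\eta-\eta'\|_G^2.\tag{4.4}$$

## 5 Summary and Discussion

Non-convexity of the likelihood has no cost for the minimax rate in TWHM. Over $\Theta(\kappa_0,\kappa_1)$, the unrestricted MLE attains the optimal rate down to the information threshold, without knowledge of $\kappa_0$ or $\kappa_1$.

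Several questions remain. Beyond the regime of Jiang et al. (2025), we prove neither uniqueness of the maximizer nor convergence of an algorithm to it. In the sparse class, our upper and lower bounds differ by the factor $e^{\min(\kappa_0,\kappa_1)}$. The limiting distribution of the MLE near the threshold is also open.

## Appendix A Technical proofs

### A.1 Some technical lemmas

Write $W\in{\rm SE}(V)$ if $\log{\rm E}e^{\tau W}\le C\tau^2V$ for $|\tau|\le c$. In that case $|W|\lesssim\sqrt{Vt}+t$ with probability at least $1-2e^{-t}$. If $W_k\in{\rm SE}(V_k)$ and the coefficients $a_k$ are bounded, then $\sum a_kW_k\in{\rm SE}(\sum a_k^2V_k)$ when the $W_k$ are independent. By Hölder's inequality, the same holds for a bounded number of arbitrary $W_k$.

Lemmas 1–3 concern one dyad. Let $v_s=q_s^*(1-q_s^*)$ and $\omega_s=n\pi_s^*v_s$. Since $\rho\le\sigma_{1-s}$, we have

$$\omega_s\le J_0,\qquad \omega_s\sigma_s^{*2}=nI_0^*\rho^*\sigma_s^*\le J_1.\tag{A.1}$$

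Let $U_s$ be the number of departures from state $s$ minus $q_s^*N_s$, and let $U_s'=v_sN_s-\omega_s$. Put $\Delta_s(x)=\phi_s(z^*+x)-\phi_s(z^*)$ and $\Phi_s(t)=\log(1-q_s^*+q_s^*e^t)-q_s^*t$. Then

$$\ell(x)=\sum_s\{U_s\Delta_s(x)-N_s\Phi_s(\Delta_s(x))\}.\tag{A.2}$$

Note that $\Phi_s'(\Delta_s)=q_s-q_s^*$ and $\Phi_s''(\Delta_s)=q_s(1-q_s)$, and that $|\Phi_s'''|\le\Phi_s''$ on $\mathbb R$.

**Lemma 1.** For all $x\in\mathbb R^2$,

$$H(x)\gtrsim\sum_rJ_r\min(x_r^2,1),\qquad \omega_s\sigma_s(z^*+x)^2\lesssim J_1+H(x).$$

*Proof.* Let $y_s=\log(q_s/q_s^*)$ and $y=\log(\rho/\rho^*)$. We have $H=J_0\sum_s\min(d_s^2/q_s^*,1)$, $d_s^2\le2$, and $d_s^2/q_s^*\ge(e^{y_s/2}-1)^2$. Therefore

$$H\ge J_0(d_0^2+d_1^2)/2,\qquad H\gtrsim J_0\sum_s\min(y_s^2,1).$$

Put $\chi_s^\pm=\sqrt{1-q_s}\pm\sqrt{q_{1-s}}$. Then $\chi_s^+\chi_s^-=\rho$ and $\rho\sigma_s/4\le(\chi_s^-)^2\le\rho\sigma_s$. Each $\chi_s^\pm$ differs from its true value by at most $d_0+d_1$.

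If $d_0+d_1\le\chi_s^{-*}/2$, it follows that $|y|\lesssim(d_0+d_1)/\chi_s^{-*}$. Hence in all cases $\rho^*\sigma_s^*\min(y^2,1)\lesssim d_0^2+d_1^2$. Summing over $s$ and using $\rho(\sigma_0+\sigma_1)=(1+\rho)\sigma_0\sigma_1$ gives $J_1\min(y^2,1)\lesssim H$. The first claim follows because $x_0=y_0-y_1$ and $x_1=y-y_1$.

For the second claim, $1-q_s^*\le2(1-q_s)+2d_s^2$ gives

$$\omega_s\sigma_s^2\le2J_0(\rho\sigma_s+d_s^2)\lesssim J_0(\rho^*\sigma_s^*+d_0^2+d_1^2)\lesssim J_1+H.\qquad\square$$

**Lemma 2.** We have $U_s,U_s'\in{\rm SE}(\omega_s)$. Moreover, for any fixed alternative transition matrix,

$${\rm E}e^{(\ell+\hat H)/2}\le1,\qquad {\rm E}e^{-\hat H/36}\le e^{-H/72}.$$

*Proof.* We use the eigenvalue method for Markov chains (Lezaud, 1998). Omit stars and put $\gamma=1-\rho$. The true transition matrix $P=\rho\,{\rm Id}+\gamma\mathbf 1\pi^\top$ is self-adjoint and positive definite on $L^2(\pi)$.

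Let $|\lambda|\le\gamma/4$ and $y=e^\lambda-1$, and let $W$ multiply coordinate $s$ by $e^\lambda$. Then

$${\rm E}e^{\lambda N_s}=\langle\mathbf 1,(P^{1/2}WP^{1/2})^n\mathbf 1\rangle_\pi\le(1+u)^n,$$

where $1+u$ is the largest eigenvalue of $PW$. The characteristic equation is $u^2+Bu=y\gamma\pi_s$, with $B=\gamma-y(\rho+\gamma\pi_s)\ge\gamma/2$. Hence $u\le y\gamma\pi_s/B\le\pi_s(y+2y^2/\gamma)$, and so

$$\log{\rm E}e^{\lambda(N_s-n\pi_s)}\le9n\pi_s\lambda^2/\gamma.\tag{A.3}$$

Since $v_s\le q_s\le\gamma$, this gives $U_s'\in{\rm SE}(\omega_s)$. Successive conditioning gives ${\rm E}e^{2\tau U_s-4\tau^2v_sN_s}\le1$ for $|\tau|\le1/2$. By the Cauchy–Schwarz inequality, ${\rm E}e^{\tau U_s}\le({\rm E}e^{4\tau^2v_sN_s})^{1/2}$, and thus $U_s\in{\rm SE}(\omega_s)$.

The Hellinger affinity of a transition from state $s$ is $1-d_s^2/2\le e^{-d_s^2/2}$. Successive conditioning gives the first displayed inequality. For the second, let $\lambda_s=\min(d_s^2,q_s)/36\le\gamma/36$. By (A.3),

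$${\rm E}e^{-\hat H/36}\le\prod_s({\rm E}e^{-2\lambda_sN_s})^{1/2}\le\prod_se^{-n\pi_s\lambda_s/2}=e^{-H/72}.\qquad\square$$

**Lemma 3.** There is an absolute constant $c_0\in(0,1]$ such that the following hold for $|x|,|x'|\le c_0$.

(i) $-{\rm E}\ell(x)\asymp\|x\|_J^2$, and $-y^\top\nabla^2{\rm E}\ell(x)\,y\ge c\|y\|_J^2-C|y|^2\|x\|_J^2$ for all $y\in\mathbb R^2$.

(ii) $\xi(x)=\sum_{\mu\ne0}Y^\mu(x/c_0)^\mu$, where $Y^\mu\in{\rm SE}(J_{r(\mu)})$ uniformly in $\mu$.

(iii) If $|x-x'|\le\lambda$, then $\{\xi(x)-\xi(x')\}/\lambda\in{\rm SE}(\|x-x'\|_J^2/\lambda^2)$.

*Proof.* By (A.2), $\xi=\sum_s\{U_s\Delta_s-U_s'\Phi_s(\Delta_s)/v_s\}$. For complex $|t|\le1$ we have $|\Phi_s''(t)|\le Cv_s$. By (2.1), for small $c_0$ the functions $\Delta_s$ and $\Phi_s(\Delta_s)/v_s$ are analytic and bounded on the complex polydisc of radius $2c_0$. Their derivatives in $x_0$ are $O(1)$ there, and their derivatives in $x_1$ are $O(\sigma_s^*)$.

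Part (iii) now follows from (A.1) and Lemma 2. By Cauchy's estimates, the coefficient of $(x/c_0)^\mu$ in either function is $O(1)$, and it is $O(\sigma_s^*)$ if $\mu_1\ge1$. This proves (ii).

For (i), $-{\rm E}\ell=\sum_sn\pi_s^*\Phi_s(\Delta_s)\lesssim\sum_s\omega_s\Delta_s^2\lesssim\|x\|_J^2$. The Kullback–Leibler divergence dominates the squared Hellinger distance, so $-{\rm E}\ell\ge H\gtrsim\|x\|_J^2$. Next,

$$-y^\top\nabla^2{\rm E}\ell\,y=\sum_sn\pi_s^*\Phi_s''(\Delta_s)(\nabla\phi_s^\top y)^2+\sum_sn\pi_s^*\Phi_s'(\Delta_s)\,y^\top\nabla^2\phi_s\,y.$$

The first sum is at least $c\|y\|_J^2$ by Proposition 1(i). The second has absolute value at most

$$C|y|^2\sum_s\omega_s\sigma_s^*|\Delta_s|\lesssim|y|^2\sqrt{J_1}\,\|x\|_J\le\|y\|_J\,|y|\,\|x\|_J.$$

Young's inequality completes the proof. $\square$

**Lemma 4.** Suppose that $\log{\rm E}e^{\tau W}\le\tau^2V$ for $|\tau|\le4\tau_0$, and let $A\ge\max(8V,\tau_0^{-2})$. Then $\Psi=\max_{0\le\tau\le\tau_0}(\tau|W|-A\tau^2)$ satisfies ${\rm E}e^\Psi\le1+CV/A$.

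*Proof.* On the interval of length $A^{-1/2}$ to the right of the maximizer, $\tau|W|-A\tau^2\ge\Psi-1$. Also $\Psi\le W^2/(4A)$. Hence

$$e^\Psi-1\le\Psi e^\Psi\lesssim A^{-1/2}\int_0^{2\tau_0}W^2e^{\tau|W|-A\tau^2}\,d\tau.$$

Since $u^2e^{|u|}\lesssim\cosh(2u)-1$, we have ${\rm E}W^2e^{\tau|W|}\lesssim\tau^{-2}(e^{4\tau^2V}-1)\le4Ve^{A\tau^2/2}$. Integrating gives the claim. $\square$

**Lemma 5.** Let $T$ be a node set such that $\mathcal K'=\mathcal K\cap T$ has at least $\max(3,|\mathcal K|/2)$ elements. For $h\in(\mathbb R^2)^T$ with mean $\bar h$ over $\mathcal K'$,

$$\sum_{j\in T}\|h_j+\bar h\|_{G_j}^2\lesssim\mathcal E_T(h).$$

*Proof.* We have $J_{jk}\asymp G_j/|\mathcal K'|$ for $k\in\mathcal K'$. For $j\notin\mathcal K'$, Jensen's inequality gives $\|h_j+\bar h\|_{G_j}^2\lesssim\sum_{k\in\mathcal K'}\|h_j+h_k\|_{J_{jk}}^2$.

Inside $\mathcal K'$, all the $J_{jk}$ are comparable. For real numbers $u_j$, $j\in\mathcal K'$, we have

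$$\sum_{j<k}(u_j+u_k)^2\ge(|\mathcal K'|-2)\sum_ju_j^2\ge\frac{|\mathcal K'|}{12}\sum_j(u_j+\bar u)^2.$$

Apply this to each of the two components. $\square$

### A.2 Proof of Proposition 1

By (2.1), the information in direction $y$ is

$$I_0\sum_s(1-q_s)(\nabla\phi_s^\top y)^2=I_0\{(1-\rho)y_0^2+\rho\sigma_0y_1^2+\rho\sigma_1(y_1-y_0)^2\}.$$

If $\rho\le1/2$, the expression in braces is comparable to $y_0^2+\rho(\sigma_0+\sigma_1)y_1^2\asymp y_0^2+\sigma_0\sigma_1y_1^2$. If $\rho>1/2$, then $\sigma_s>1/2$ and both expressions are comparable to $|y|^2$. This proves (i).

With $a=e^{z_0}$ and $b=e^{z_1}$,

$$I_0=\frac a{(1+a)(1+a+b)},\qquad I_1=\frac{I_0\,b^2}{(1+b)(a+b)}.\tag{A.4}$$

Thus $\partial\log I_r/\partial z_0\in[-2,1]$ and $\partial\log I_r/\partial z_1\in[-1,2]$, which proves (ii). $\square$

### A.3 Proof of Theorem 5

*A net.* Let $\epsilon_0=e^{-10L}$. For each dyad in $F$, let $z=\theta_i^*+\theta_j^*+\delta_i+\delta_j$. Cut the space of $\delta_S$ by the hyperplanes on which $z_0$, $z_1$ or $z_1-z_0$ equals a multiple of $\epsilon_0$ in $[-11L,11L]$. There are at most $e^{CL}$ such hyperplanes. An arrangement of $k$ hyperplanes in $\mathbb R^d$ has at most $(2k+1)^d$ faces. Choosing one point in each face gives a net of at most $e^{C|S|L}$ points.

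Each of $q_0,q_1,\sigma_0,\sigma_1$ has the form $(1+e^u)^{-1}$ or $(1+e^u+e^{u'})^{-1}$, where $u$ and $u'$ are, up to sign, among the three linear forms above. These quantities therefore vary by $O(\epsilon_0)$ on a face. Since $np^2\le e^{2L}$, the sums of $H_{ij}$ and $\hat H_{ij}$ over $F$ vary by $O(1)$.

*Part (i).* This is a bracketing argument in the manner of Wong and Shen (1995). For fixed transition matrices, Lemma 2 and Markov's inequality give, with probability at least $1-2e^{-t'}$,

$$\ell_F\le-\sum_F\hat H_{ij}+2t',\qquad \sum_F\hat H_{ij}\ge\frac12\sum_FH_{ij}-36t'.$$

Hence $\ell_F\le-\mathcal H_F/4+20t'$.

At each net point, add $C\epsilon_0$ to all transition probabilities and renormalize. The resulting log-likelihood bounds $\ell_F$ from above on the whole face, up to $O(1)$, and $\mathcal H_F$ changes by $O(1)$. A union bound with $t'=t+C|S|L$ proves (i).

*Part (ii).* Only dyads with $i\in S$ and $j\in T$ contribute. Evaluate $q_s$, $\sigma_s$, $d_s$, $\Delta_s$, $H$ and $\hat H$ at $\delta$. By (2.1), adding $h$ changes the logit by

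$$u_s=(-1)^sh_{j,0}+\sum_{k\ge1}\frac{(-\tau_{j,s})^k}{k}\sigma_s^k,\qquad \tau_{j,s}=e^{h_{j,1}-sh_{j,0}}-1.$$

Here $|\tau_{j,s}|^k\lesssim2^{-k}|h_j|$ and $|u_s|\lesssim|h_{j,0}|+\sigma_s|h_j|\lesssim\varepsilon$.

The definition of $d_s$ gives $|q_s-q_s^*|\lesssim d_s^2+d_s\sqrt{v_s}$ and $q_s(1-q_s)\lesssim v_s+d_s^2$. By Taylor's formula and Young's inequality,

$$N_s|\Phi_s(\Delta_s+u_s)-\Phi_s(\Delta_s)|\lesssim\varepsilon N_sd_s^2+\varepsilon^{-1}(\omega_s+U_s')(h_{j,0}^2+\sigma_s^2|h_j|^2).$$

For $j\in T$, put $V_{j,0}=\sum_{i\in S}J_{ij,0}$ and $V_{j,1}=\sum_{i\in S}(J_{ij,1}+H_{ij})$. Consider the following sums over $i\in S$, for $s=0,1$ and $k\ge1$:

$$\text{type 0: }\ \sum_iU_{ij,s},\ \ \sum_iU'_{ij,s};\qquad\text{type 1: }\ \sum_i\sigma_{ij,s}^kU_{ij,s},\ \ \sum_i\sigma_{ij,s}^2U'_{ij,s}.$$

By Lemmas 1 and 2, the sums of type $r$ belong to ${\rm SE}(V_{j,r})$. Let $W_{j,r}$ be the weighted average of their absolute values, with weight proportional to $2^{-k}$ for the sums indexed by $k$ and to $1$ for the others. By (A.2), the contribution of node $j$ to $|\ell_F(\delta+h)-\ell_F(\delta)|$ is at most a constant times

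$$\varepsilon\sum_{i\in S}\hat H_{ij}+\varepsilon^{-1}(h_{j,0}^2V_{j,0}+|h_j|^2V_{j,1})+|h_{j,0}|W_{j,0}+|h_j|W_{j,1}.\tag{A.5}$$

Replacing $\delta_S$ by its net point changes the sum over $j$ of (A.5) by $O(1)$. So it suffices to bound this sum on the net.

Apply Lemma 4 to each sum of type $r$ with $A_{j,r}=C(\varepsilon G_{j,r}+V_{j,r})$. This is allowed because $\varepsilon G_{j,r}\ge\varepsilon/R\ge1/\varepsilon$. Let $\Psi_{j,r}$ be the weighted average of the resulting variables. Then

$$\tau W_{j,r}\le A_{j,r}\tau^2+\Psi_{j,r}\qquad(0\le\tau\le\varepsilon).$$

Use Jensen's inequality, independence over $j$, and a union bound over the net and over $r$. With probability at least $1-2e^{-t}$,

$$\sum_{j,r}\Psi_{j,r}\lesssim\sum_{j,r}\frac{V_{j,r}}{\varepsilon G_{j,r}}+|S|L+t\lesssim\frac{b(S)+R\mathcal H_F}{\varepsilon}+t,$$

where the last step uses (4.1). Note that $R/\varepsilon\le\varepsilon$. Finally, $\sum_{i\in S}J_{ij}\le\varepsilon^2G_j$ and $|h_j|\le\varepsilon$ show that all the terms quadratic in $h$ sum to at most $C\varepsilon(\|h\|_G^2+\mathcal H_F)$. $\square$

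### A.4 Proof of Theorem 6

We use Theorem 3.6 of Tropp (2012): for independent random symmetric matrices $X_e$ and $\tau>0$,

$$P\Big\{\lambda_{\max}\Big(\sum_eX_e\Big)\ge t\Big\}\le e^{-\tau t}\,{\rm tr}\exp\Big(\sum_e\log{\rm E}e^{\tau X_e}\Big).$$

Fix $\mu\ne0$ and let $r=r(\mu)$. Let $A$ be the matrix with zero diagonal and entries $Y_{ij}^\mu/\sqrt{g_iG_{j,r}}$. Its symmetric dilation has the form $\sum_{i<j}Y_{ij}^\mu B_{ij}$, with deterministic $B_{ij}$.

By (4.1), $\|B_{ij}\|_2\le R$, and $\sum J_{ij,r}B_{ij}^2$ is diagonal with entries at most $R$. Take $\tau=\sqrt{L/R}$, so that $\tau\|B_{ij}\|_2\le\sqrt{RL}$ is small. Diagonalizing $B_{ij}$ and applying Lemma 3(ii) gives

$$\log{\rm E}e^{\tau Y_{ij}^\mu B_{ij}}\preceq C\tau^2J_{ij,r}B_{ij}^2.$$

Hence $P(\|A\|_2\ge t)\le2pe^{CL-\tau t}$. Combine this with the scalar tail bound and a union bound over $\mu$ and $i$. With probability at least $1-e^{-L}/4$, for all $\mu$ and $i$,

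$$\Big|\sum_{i\ne j}a_ia_j'Y_{ij}^\mu\Big|\lesssim|\mu|\sqrt{RL}\,\|a\|_{(1)}\|a'\|_{(r(\mu))},\qquad\Big|\sum_{j:\,j\ne i}Y_{ij}^\mu\Big|\lesssim|\mu|\big(\sqrt{LD_{i,r(\mu)}}+L\big).\tag{A.6}$$

Termwise differentiation and the binomial theorem give

$$\partial^\alpha\xi_{ij}(w_i+\eta_j)=\sum_{\mu\ge\alpha}\ \sum_{\nu\le\mu-\alpha}c^\alpha_{\mu\nu}(w_i)\,Y_{ij}^\mu\,(\eta_j/r_1)^\nu,\qquad |c^\alpha_{\mu\nu}(w_i)|\lesssim|\mu|^28^{-|\mu|}\lesssim4^{-|\mu|}.$$

We have $r(\mu)\ge r(\alpha)$, $G_{j,1}\le G_{j,0}$ and $D_{i,1}\le D_{i,0}$. Summing the first bound in (A.6) gives (4.2). The second bound handles the terms with $\nu=0$, and the remaining terms are bounded by $CZ_i(\eta,0)$. This gives (4.3).

If $r(\mu)=0$, then $\nu\le\mu$ forces $\nu_1=0$. So in all cases the vector with entries $(\eta_j/r_1)^\nu-(\eta_j'/r_1)^\nu$ has $\|\cdot\|_{(r(\mu))}$ norm at most $C|\mu|\,\|\eta-\eta'\|_G$. Take the supremum over $a$ in (A.6) and apply Minkowski's inequality to obtain (4.4). $\square$

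### A.5 Proof of Theorem 1

We choose a small constant $\varepsilon$, then a large constant $\Lambda$, and finally the constant $c$ in $RL\le c$. Implicit constants do not depend on $\varepsilon$ or $\Lambda$. Let $r_0=r_1/4$ and $\mathcal G=e^{-2L}\mathbb Z^2\cap[-r_0,r_0]^2$.

Let $\hat\delta$ be any maximizer of $\ell$ over $[-B,B]^{2p}$, where $B\ge1$. We show that $\|\hat\delta\|_\infty\lesssim\sqrt{\Lambda RL}$ on an event that does not depend on $B$. The supremum of $\ell$ over $\mathbb R^{2p}$ is then attained in this small ball, and every global maximizer obeys the same bound. We work on the event of Theorem 6 throughout.

**Step 1: a bound on average.** Apply Theorem 5(i) to the set of all nodes, with $t=CL$. Since $\ell(\hat\delta)\ge0$, we get $\mathcal H(\hat\delta)\lesssim pL$.

Let $\delta^\circ$ be obtained by truncating each coordinate of $\hat\delta$ to $[-r_0,r_0]$. Truncation is odd and 1-Lipschitz, so $|\delta^\circ_{i,r}+\delta^\circ_{j,r}|\le\min(|\hat\delta_{i,r}+\hat\delta_{j,r}|,1)$. Lemma 1 gives

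$$\mathcal E(\delta^\circ)\lesssim pL.\tag{A.7}$$

Choose $m\in\mathcal G$ within $e^{-2L}$ of minus the mean of $\delta^\circ$ over $\mathcal K$. Put $w_i=\delta_i^\circ+m$ and $\eta_i=\delta_i^\circ-m$, so that $\delta_i^\circ+\delta_j^\circ=w_i+\eta_j$. Since $G_{j,r}\le np$, rounding to $\mathcal G$ contributes only $O(1)$ to squared $G$-norms. By Lemma 5 and (4.1), there is an absolute constant $C_1$ such that, for all $i$,

$$\|\eta\|_G^2\le C_1pL,\qquad\sum_{j=1}^p\|\eta_j\|_{J_{ij}}^2\le C_1b_i,\qquad\|m\|_{G_i}^2\lesssim b_i.\tag{A.8}$$

The third bound follows from the second by Jensen's inequality, because the mean of $\eta$ over $\mathcal K$ is $-2m+O(e^{-2L})$. In particular, $|m|^2\lesssim RL$.

**Step 2: the exceptional set is small.** Define

$$S=\{i:\ \|w_i\|_{D_i}^2+Z_i(\eta,0)>\Lambda b_i\},$$

and let $T$ be its complement. For $j\in T$ we have $|w_j|^2\lesssim\Lambda RL$, since $D_j\gtrsim G_j$. Hence $|\delta_j^\circ|<r_0$, and

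$$\hat\delta_j=\delta_j^\circ,\qquad|\hat\delta_j|\lesssim\sqrt{\Lambda RL}\qquad(j\in T).\tag{A.9}$$

It remains to show that $S$ is empty.

By (A.8), $\|w_i\|_{D_i}^2\le2\sum_{j\ne i}\|\delta_i^\circ+\delta_j^\circ\|^2_{J_{ij}}+2C_1b_i$. For $\Lambda\ge8C_1$, (A.7) shows that the $b_i$ of the nodes with $\|w_i\|^2_{D_i}>\Lambda b_i/2$ sum to $O(pL/\Lambda)$. By (4.4) and (A.8), those of the nodes with $Z_i(\eta,0)>\Lambda b_i/2$ sum to $O(pL/\Lambda^2)$.

Thus $b(S)\lesssim pL/\Lambda$. For large $\Lambda$, (4.1) now gives

$$|S|\le|\mathcal K|/4,\qquad\sum_{i\in S}J_{ij}\le\varepsilon^2G_j\le D_j/2\quad\text{for all }j.\tag{A.10}$$

**Step 3: refitting without $S$.** In this step only, let $(S,m,m')$ be a nonrandom triple, where $S$ is a nonempty set satisfying (A.10) and $m,m'\in\mathcal G$. Let $T$ be the complement of $S$, and let $F$ be the set of dyads that meet $S$.

Let $\Omega$ be the compact convex set of vectors $\delta_T$ that satisfy

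$$\|\delta_T\|_\infty\le r_0,\qquad\|\delta_j+m\|_{D_j}^2\le\Lambda b_j\ \ (j\in T),\qquad\sum_{j\in T}\|\delta_j-m\|_{G_j}^2\le C_1pL,$$

and whose mean over $\mathcal K\cap T$ is within $e^{-2L}$ of $m'$. If $\Omega\ne\emptyset$, let $\delta^\dagger$ maximize $\ell_T$ over $\Omega$, chosen as a function of the dyads inside $T$. It is independent of the dyads in $F$.

Let $\eta_j^\dagger=\delta_j^\dagger-m$ on $T$ and $\eta_j^\dagger=0$ on $S$. Let $\delta^\flat$ equal $\delta^\dagger$ on $T$ and $-m$ on $S$. By (4.1),

$$\sum_{j\in T}\|\eta_j^\dagger\|^2_{J_{ij}}\le C_1b_i\quad\text{for all }i.\tag{A.11}$$

Condition on the dyads inside $T$, and take $t=C|S|L\lesssim b(S)$. With probability at least $1-6e^{-t}$, the conclusions of Theorem 5 hold with $\delta_T=\delta^\dagger$, and

$$\ell_F(\delta^\flat)\ge-C\{\mathcal E_F(\delta^\flat)+b(S)\},\qquad\sum_{i\in S}Z_i(\eta^\dagger,0)\lesssim b(S).\tag{A.12}$$

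The first inequality follows from Lemma 3(i) and (iii). For the second, each inner sum in $Z_i(\eta^\dagger,0)$ belongs to ${\rm SE}(b_i)$, by Lemma 3(ii) and (A.11). Jensen's inequality gives ${\rm E}e^{cZ_i}\le2e^{Cb_i}$. These variables are conditionally independent over $i\in S$, because $\eta^\dagger$ vanishes on $S$, so Markov's inequality applies.

At most $p^ke^{CL}$ triples have $|S|=k$. If the constant in $t$ is large, all these statements hold simultaneously for all triples with probability at least $1-e^{-L}/4$.

**Step 4: curvature on $T$.** Return to the random $S$ and $m$ of Steps 1 and 2, and suppose that $S\ne\emptyset$. By (A.8) and (A.9), we can choose $m'$ so that $\hat\delta_T\in\Omega$. Let $h=\delta^\dagger-\hat\delta$ on $T$ and $h=0$ on $S$.

We have $\|h\|_\infty\le C\sqrt{\Lambda RL}\le\varepsilon$. The mean of $h$ over $\mathcal K\cap T$ is $O(e^{-2L})$, so Lemma 5 gives

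$$\|h\|_G^2\lesssim\mathcal N:=\mathcal E_T(h)+1.$$

By (A.10) and (4.1), for $i\in T$,

$$\|h_i\|_{D_i}^2\le4\sum_{j\in T\setminus\{i\}}\|h_i+h_j\|_{J_{ij}}^2+\frac{4Rg_i}p\|h\|_G^2.$$

Dividing by $Rg_i\ge1$ and summing yields

$$\sum_{i\in T}\frac{\|h_i\|_{D_i}^2}{Rg_i}\lesssim\mathcal N.\tag{A.13}$$

Let $Q(\lambda)=\ell_T(\delta^\circ+\lambda h)$ for $\lambda\in[0,1]$. We split $Q''$ according to $\ell_{ij}={\rm E}\ell_{ij}+\xi_{ij}$. Every $\delta\in\Omega$ satisfies $\sum_{j\in T\setminus\{i\}}\|\delta_i+\delta_j\|_{J_{ij}}^2\lesssim\Lambda b_i$ for $i\in T$. By Lemma 3(i), the terms ${\rm E}\ell_{ij}$ therefore contribute at least $c\,\mathcal E_T(h)-C\Lambda RL\|h\|_G^2$ to $-Q''$.

Write $\Xi_{ij}=\nabla^2\xi_{ij}(w_i+\lambda h_i+\eta_j+\lambda h_j)$. The terms $\xi_{ij}$ contribute to $Q''$ the amount

$$\sum_{i\ne j}h_i^\top\Xi_{ij}h_j-\sum_{i\in T}\sum_{j\in S}h_i^\top\Xi_{ij}h_i+\sum_{i\in T}\sum_{j\ne i}h_i^\top\Xi_{ij}h_i.$$

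By (4.2), the first sum is $O(\sqrt{RL}\,\|h\|_G^2)$. Applying (4.2) with $a=\mathbf 1_S$ and $a'_i=h_i^\alpha$ shows that the second is $O(\varepsilon\sqrt{b(S)}\,\|h\|_G)$.

By (4.3) and the definition of $T$, the absolute value of the third is at most a constant times

$$\sum_{i\in T}\sum_{|\alpha|=2}|h_i^\alpha|\Big\{\sqrt{LD_{i,r(\alpha)}}+\Lambda b_i+Z_i(\eta+\lambda h,\eta)\Big\}.$$

For the first term in braces, use $\sqrt{LD_{i,r}}\le\sqrt{RL}\{g_i+D_{i,r}/(Rg_i)\}$ and (A.13). For the last, use the Cauchy–Schwarz inequality and (4.4). The third sum is then $O\{(\sqrt{RL}+\Lambda RL)\mathcal N\}$.

Since $b(S)\ge1$, these bounds combine to give

$$-Q''(\lambda)\ge c\|h\|_G^2-Cb(S)\qquad(0\le\lambda\le1).\tag{A.14}$$

**Step 5: the exceptional set is empty.** The definition of $\delta^\dagger$ gives $Q(1)\ge Q(0)$. By (A.14), $Q(1/2)-Q(0)\ge c\|h\|_G^2-Cb(S)$. Both $\hat\delta+h/2$ and $\delta^\flat$ lie in $[-B,B]^{2p}$, so the optimality of $\hat\delta$ yields

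$$c\|h\|_G^2-Cb(S)\le\ell_F(\hat\delta)-\ell_F(\hat\delta+h/2),\qquad\ell_F(\hat\delta)\ge\ell_F(\delta^\flat).\tag{A.15}$$

By (A.8), (A.10) and (A.11),

$$\mathcal E_F(\delta^\flat)\le C_1b(S)+4\sum_{j\in S}\|m\|_{G_j}^2\lesssim b(S).$$

Hence (A.12) gives $\ell_F(\delta^\flat)\ge-Cb(S)$.

Apply Theorem 5 at the point $\hat\delta+h=(\hat\delta_S,\delta^\dagger)$, with the perturbations $-h$ and $-h/2$. Writing $\mathcal H^\dagger=\mathcal H_F(\hat\delta+h)$, the two inequalities in (A.15) become

$$\|h\|_G^2\lesssim\varepsilon(\mathcal H^\dagger+\|h\|_G^2)+b(S)/\varepsilon,\qquad\mathcal H^\dagger\lesssim\varepsilon(\mathcal H^\dagger+\|h\|_G^2)+b(S)/\varepsilon.$$

For small $\varepsilon$, it follows that $\mathcal H^\dagger+\|h\|_G^2\lesssim b(S)/\varepsilon$.

By Lemma 1, the truncation inequality of Step 1, (A.10) and (A.11),

$$\mathcal H^\dagger\gtrsim\sum_{i\in S}\sum_{j\in T}\|w_i+\eta_j^\dagger\|_{J_{ij}}^2\ge\frac14\sum_{i\in S}\|w_i\|_{D_i}^2-C_1b(S).$$

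Thus $\sum_{i\in S}\|w_i\|^2_{D_i}\lesssim b(S)/\varepsilon$. Using (A.8) again,

$$\|\eta-\eta^\dagger\|_G^2=\|h\|_G^2+\sum_{i\in S}\|w_i-2m\|_{G_i}^2\lesssim b(S)/\varepsilon.$$

By (A.12), (4.4) and the Cauchy–Schwarz inequality,

$$\sum_{i\in S}Z_i(\eta,0)\lesssim b(S)+\sqrt{b(S)}\,\|\eta-\eta^\dagger\|_G\lesssim b(S)/\varepsilon.$$

Summing the inequality that defines $S$ now gives $\Lambda b(S)\le Cb(S)/\varepsilon$. This is false for $\Lambda>C/\varepsilon$. Hence $S=\emptyset$, and (A.9) proves existence and the $\ell_\infty$ bound.

**Step 6: the weighted $\ell_2$ bound.** This step uses only $\|\hat\delta\|_\infty\le r_0$ and (A.7). Let $\xi(\delta)=\ell(\delta)-{\rm E}\ell(\delta)$. For $x\ge p+L$, let

$$\mathcal U_x=\{\delta:\|\delta\|_\infty\le r_0,\ \mathcal E(\delta)\le x\}.$$

This symmetric convex body is covered by $(3\cdot2^k)^{2p}$ translates of $2^{-k}\mathcal U_x$ with centres in $\mathcal U_x$. If $\delta,\delta'\in\mathcal U_x$ and $\delta-\delta'\in\lambda\mathcal U_x$, then $\{\xi(\delta)-\xi(\delta')\}/\lambda\in{\rm SE}(x)$ by Lemma 3(iii).

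Chain along these covers, with $t_k=Ck(p+L)$. Outside an event of probability $e^{-5L}$, every link at level $k\ge1$ is at most $C2^{-k}(\sqrt{xt_k}+t_k)$. Summing over $k$ gives $\sup_{\mathcal U_x}|\xi|\lesssim\sqrt{x(p+L)}$.

By (A.7), only $O(L)$ values $x=2^j(p+L)$ are needed. After enlarging the constant in $t_k$, the bound holds for all of them with probability at least $1-e^{-L}/4$. Lemma 3(i) and $\ell(\hat\delta)\ge0$ give $\mathcal E(\hat\delta)\lesssim\xi(\hat\delta)$. Hence $\mathcal E(\hat\delta)\lesssim p+L$. $\square$

### A.6 Proofs of Theorems 2 and 3

For Theorem 2, let $z^\circ=(\kappa_0,-\kappa_1)$. If $|t|,|t'|\le\kappa$, then

$$f(t-t')+f(t+t')=\max(4t,\ t+3|t'|,\ -2t)\le3\kappa+t.$$

Let $\zeta\in[-\kappa_0,\kappa_0]\times[-\kappa_1,\kappa_1]$. Apply Proposition 1(ii) with the shift $\zeta-\theta_i^*$ to bound $\Gamma_i$. Apply it with the shift $\zeta+\theta_i^*$, and $I_1(0)=1/24$, to bound $1/I_1(\theta_i^*+\zeta)$. This gives

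$$\frac{\Gamma_i}{I_1(\theta_i^*+\zeta)}\lesssim Me^{-\|\zeta-z^\circ\|_1}\quad\text{for all }i.\tag{A.16}$$

For Theorem 3, let $z^\circ=(-\kappa_0,-\kappa_1)$. When $z_0\le2C_\kappa$, (A.4) gives $I_0\asymp a/(1+b)$ and $I_1\asymp ab^2/\{(1+b)^2(a+b)\}$. The logarithms of these expressions have slopes in $[0,1]$ in $z_0$ and in $[-1,2]$ in $z_1$. So $f(x_0)$ may be replaced by $(-x_0)_+$ in Proposition 1(ii), at the cost of a constant. For $t,t'\in[-\kappa_0,C_\kappa]$,

$$(t'-t)_++(-t-t')_+\le\kappa_0-t+C_\kappa.$$

Thus (A.16) holds again, now for $\zeta\in[-\kappa_0,C_\kappa]\times[-\kappa_1,\kappa_1]$ and $M=e^{2\kappa_0+4\kappa_1}$.

In both cases, taking $\zeta=\theta_j^*$ shows that $J_{ij,r}\gtrsim n/M$ for all dyads.

Partition the parameter rectangle into unit squares, indexed by nonnegative integers $(k_0,k_1)$ counted from the corner $z^\circ$. Since $\sum e^{-(k_0+k_1)/2}<7$, some square contains at least $pe^{-(k_0+k_1)/2}/7$ of the points $\theta_i^*$. Let $\mathcal K$ be the corresponding set of nodes, fix $k\in\mathcal K$, and put $\zeta=\theta_k^*$. Then $|\mathcal K|^2\ge p^2e^{-\|\zeta-z^\circ\|_1}/49$, and (A.16) gives

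$$R\lesssim M/(np).$$

If $|\mathcal K|\ge3$, Theorem 1 gives existence and the $\ell_\infty$ bound.

If $|\mathcal K|\le2$, we use (A.7), whose proof needs no reference group. Definition 2 gives $J_{jk,r}\ge p/(4R)\gtrsim np^2/M$. Hence $|\delta_j^\circ+\delta_k^\circ|^2\lesssim ML/(np)$ for all $j\ne k$.

At least $p^2/9$ dyads avoid $k$. By (A.7), one of them, say $(i,j)$, also satisfies $|\delta_i^\circ+\delta_j^\circ|^2\lesssim ML/(np)$. The identity

$$2\delta_k^\circ=(\delta_i^\circ+\delta_k^\circ)+(\delta_j^\circ+\delta_k^\circ)-(\delta_i^\circ+\delta_j^\circ)$$

bounds $\delta_k^\circ$, and hence $\|\delta^\circ\|_\infty^2\lesssim ML/(np)$. This is less than $r_0^2$, so $\hat\delta=\delta^\circ$. Existence and Step 6 follow as before.

In either case, the $\ell_2$ bound follows from

$$(n/M)(p-2)\|\hat\delta\|_2^2\lesssim\mathcal E(\hat\delta)\lesssim p+L.\qquad\square$$

### A.7 Proof of Theorem 4

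Let $\theta^0$ place every node at the corner $z^\circ$ of Section A.6. By (A.4), $I_1\le\min(b^2/a^2,\ ab,\ b^2)$, so $I_1(2z^\circ)\le1/M'$.

Let $\theta$ be obtained from $\theta^0$ by raising coordinates of $\beta_1$ by at most $c_0/2$. Then $\theta\in\Theta$, and the law of $\mathbf X^0$ is unchanged. Lemma 3(i), applied with $\theta$ as the truth, gives

$${\rm KL}(P_\theta,P_{\theta^0})\lesssim np\,\|\theta-\theta^0\|_2^2/M'.\tag{A.17}$$

We use two standard facts (Tsybakov, 2009, Theorems 2.5 and 2.2).

- Suppose that $\theta^0,\dots,\theta^N$, with $N\ge2$, are $2s$-separated and that ${\rm KL}(P_{\theta^j},P_{\theta^0})\le\alpha\log N$ for a small enough absolute $\alpha$. Then every estimator has error at least $s$ with probability at least $1/2$ under one of these parameters.
- For two $2s$-separated parameters, the corresponding probability is at least $e^{-{\rm KL}}/4$.

For the first claim, let $\theta^j$ raise $\beta_{j,1}$ by $2\Delta(\log p)$, for $j=1,\dots,p$. Apply (A.17) and the first fact.

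For the second claim with $p\ge8$, the Varshamov–Gilbert lemma gives $N\ge2^{p/8}$ binary vectors that, together with $0$, have pairwise Hamming distance at least $p/8$. Raise $\beta_1$ by $6\Delta(1)$ times these vectors. The resulting parameters are $2\Delta(1)$-separated in $p^{-1/2}\|\cdot\|_2$, and (A.17) is at most $\alpha\log N$ when $c$ is small. For $p<8$, the second claim follows from the first after reducing $c$.

For the third claim, raise $\beta_{1,1}$ alone by $2\Delta(L)$. For small $c$ the divergence is at most $L/4$, and $e^{-L/4}/4>e^{-L}$ for $L\ge2$. $\square$
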